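# A detection limit for simultaneous tests built from sample means and covariance matrices under unknown kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified likelihood ratio statistic of Niu, Li, Luo and Bai for comparing two populations depends only on their sample means and covariance matrices, but its calibration uses their excess kurtoses. We show that no test built from these summaries can do without that information at no cost. Let the dimension be proportional to the sample sizes, and let the excess kurtoses be known only to lie in $[-b,b]$, where $b$ is below a positive constant depending on the dimension ratios. Assume finite eighth moments and covariance spectra bounded away from zero and infinity. Then such tests can guarantee asymptotic power above their level if and only if the standardized squared Frobenius distance between the covariance matrices exceeds $b$. With the raw data, any positive distance suffices. The main step concerns symmetric independent coordinates whose law lies in a fixed neighbourhood of the normal law. Asymptotically in total variation, the law of the whole sample correlation matrix then depends only on the *square* of the excess kurtosis.

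## 1 Introduction

Many procedures for high-dimensional data keep a classical statistic and correct its null distribution by random matrix theory (RMT). The statistic uses only sample means and covariance matrices, whereas the correction involves fourth moments. We ask whether a better statistic could remove this dependence.

Consider two independent samples
$$\mathbf x_i^{(t)}=\Sigma_t^{1/2}\mathbf z_i^{(t)}+\boldsymbol\mu_t\in\mathbb R^p,\qquad i\le N_t,\quad t=1,2,\tag{1}$$
where the entries of $\mathbf z_i^{(t)}$ are i.i.d. with mean 0, variance 1 and fourth moment $3+\beta_t$. The hypothesis is
$$\mathrm H_0:\ \boldsymbol\mu_1=\boldsymbol\mu_2\ \text{ and }\ \Sigma_1=\Sigma_2.\tag{2}$$

Building on [2], Niu, Li, Luo and Bai [1] proved asymptotic normality of a modified likelihood ratio statistic for (2). Its centering is an affine function of $(\beta_1,\beta_2)$, and they remark that these parameters must be estimated. The estimators in [2, 3] use the individual observations. So does the statistic of Li and Chen [4], which avoids the kurtosis bias of Schott's [5]. These works treat particular statistics. They leave open whether the $p(p+1)/2$ entries of a sample covariance matrix already contain the missing information.

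A lower bound requires the joint law of all these entries in total variation. For non-normal data, the closest work we know is that of Bubeck and Ganguly [6], who approximate the off-diagonal entries by independent normal variables when the sample size exceeds $p^3$ up to logarithms. We work instead with $p$ proportional to the sample size. The correlations turn out to carry a bounded amount of information on $\beta^2$ and none on the sign of $\beta$. The diagonal does depend on the sign, but a small change of the population variances has the same effect. This gives a sharp detection limit.

Section 2 states the results, Section 3 gives the indistinguishable populations, and Section 4 discusses what remains open. The proofs are in Appendix A.

## 2 Main Results

We write $d_{TV}$ for total variation distance, $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, with $0<\alpha<1$. A *summary test* is a possibly randomized test that depends only on the two sample means and the two sample covariance matrices $\mathbf S_1,\mathbf S_2$. No invariance is required. Put
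$$\sigma_n=2\sum_{t=1}^2\frac{\operatorname{tr}\Sigma_t^2}{N_t},\qquad \rho_n=\frac{\|\Sigma_1-\Sigma_2\|_F^2}{\sigma_n}.$$
We consider sequences of models (1) under the following assumptions.

- **Assumption A:** The two entry laws are fixed, have finite eighth moments, and satisfy $|\beta_t|\le b$.
- **Assumption B:** $p\to\infty$ and $p/N_t\to y_t\in(0,\infty)$.
- **Assumption C:** The eigenvalues of $\Sigma_t$ are bounded away from $0$ and $\infty$.

Fix the sequence $(p,N_1,N_2)$. A test is *valid* if its rejection probability has upper limit at most $\alpha$ along every such sequence of models satisfying $\mathrm H_0$. Its *guaranteed power* at $\rho$ is the infimum of the lower limit of its power over all such sequences with $\liminf\rho_n\ge\rho$. Let $\pi_b(\rho)$ be the supremum of the guaranteed power over valid summary tests.

There is an absolute constant $c_0>0$ for which the next three theorems hold.

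**Theorem 2.1.** *Under Assumptions A–C:*

(i) *If $4b^2(1+y_t)\le c_0$ for $t=1,2$, then $\pi_b(\rho)=\alpha$ for $0<\rho\le b$.*

(ii) *For every $b>0$ and $\rho>b$, $\ \pi_b(\rho)\ge\Phi(\rho-b-z_\alpha)>\alpha$.*

**Remark 1.** The test of [4] has guaranteed power $\Phi(\rho-z_\alpha)>\alpha$ at every $\rho>0$. The loss in (i) therefore comes from reducing the data to the summaries. A test that keeps its level for all laws with four moments, the class of [1], is valid for every $b$, so (i) applies to it.

The lower bound rests on a one-sample result. Let $\mathcal N(\varepsilon)$ be the class of laws such that
$$\mathbb Ee^{tz}=e^{t^2/2}\Big(1+\sum_{m\ge2}a_m\frac{(t^2/2)^m}{m!}\Big),\qquad |a_m|\le\varepsilon^m .$$
These laws are symmetric, with variance 1 and excess kurtosis $\beta=3a_2$.

Let $\mathbf Z$ be an $N\times p$ data matrix with i.i.d. entries of law $\nu$, and let $n=N-1$. Denote its columns by $Z_j$, its sample mean and covariance matrix by $\bar{\mathbf z},\mathbf S$, and its sample correlations by $r_{jk}$. Put
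$$R_j=|Z_j|,\qquad X_j=\sqrt N Z_j/R_j,\qquad \mathbf C=\big((\mathbf 1'X_j)_j,\ (X_j'X_k)_{j,k}\big).$$
The pairs $(\bar{\mathbf z},\mathbf S)$ and $(\mathbf R,\mathbf C)$ determine each other, and $\mathbf C$ determines $(r_{jk})$. Let $Q$ be the law of $\mathbf C$ for normal data, and define
$$K=\frac{n^2}{\sqrt{12}\,p}\sum_{j<k}g_4(r_{jk}),\qquad g_4(r)=r^4-\frac{6r^2}{n+4}+\frac{3}{(n+2)(n+4)} .$$

**Theorem 2.2.** *Let $p/N\to y\in(0,\infty)$, $\varepsilon^4(1+y)\le c_0$ and $\nu\in\mathcal N(\varepsilon)$. Put $h=y\beta^2/\sqrt{48}$. Then the law of $(\mathbf R,\mathbf C)$ is within $o(1)$ in total variation of the product of its two marginals. Under $Q$, the density $\Lambda$ of $\mathbf C$ with respect to $Q$ satisfies*
$$\log\Lambda=hK-h^2/2+o_P(1),\qquad K\xrightarrow{D}N(0,1).$$

**Theorem 2.3.** *Under the same conditions, let $\tilde\nu\in\mathcal N(\varepsilon)$ have excess kurtosis $\tilde\beta<\beta$. There is a random matrix $\mathbf D=\operatorname{diag}(e^{\zeta_j/(2\sqrt N)})$, independent of the data, such that*
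$$d_{TV}\big(\mathcal L_\nu(\bar{\mathbf z},\mathbf S),\ \mathcal L_{\tilde\nu}(\mathbf D\bar{\mathbf z},\mathbf{DSD})\big)\longrightarrow 2\Phi\Big(\frac{y|\beta^2-\tilde\beta^2|}{8\sqrt3}\Big)-1 .$$
*The $\zeta_j$ are i.i.d., bounded by $\log N$, and converge with all moments to $N(0,\beta-\tilde\beta)$.*

**Remark 2.** The limit vanishes exactly when $\tilde\beta=-\beta$. Thus, with unknown variances, the summaries cannot determine even the sign of a small excess kurtosis.

## 3 An example

Let $0<b\le2$, let $g$ be standard normal, and let $\epsilon$ be an independent fair sign. Fix a common mean and a positive definite diagonal $\Sigma$.

- **Model I.** Both populations have entries $(1+v\epsilon)^{1/2}g$ with $v=\sqrt{b/3}$, and $\Sigma_1=\Sigma_2=\Sigma$.
- **Model II.** Both populations have entries $(1-v)^{1/2}g+v^{1/2}\epsilon$ with $v=\sqrt{b/2}$, and $\Sigma_t=\Sigma\mathbf D_t^2$ with $\mathbf D_t$ positive and diagonal.

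Call these entry laws $\nu_+$ and $\nu_-$. Their excess kurtoses are $b$ and $-b$. Their moment generating functions, divided by $e^{t^2/2}$, are $\cosh(vt^2/2)$ and $e^{-vt^2/2}\cosh(\sqrt v\,t)$. In both cases the Taylor coefficients are dominated by those of $e^{vt^2}$, so $\nu_\pm\in\mathcal N(\sqrt{2b})$.

Suppose that $4b^2(1+y_t)\le c_0$, and take independent $\mathbf D_1,\mathbf D_2$ from Theorem 2.3. The laws of the summaries under the two models then merge in total variation. Model I satisfies $\mathrm H_0$. In Model II, the law of large numbers gives
$$\|\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\Sigma^{-1/2}\|_F^2=\|\mathbf D_1^2-\mathbf D_2^2\|_F^2\xrightarrow{p}2b(y_1+y_2).\tag{3}$$
This includes $\Sigma=\operatorname{diag}(p^2,1,\dots,1)$, which is used in the simulations of [1].

For this pair of laws and large $y$, the restriction on $b^2y$ has the right order.

**Proposition 3.1.** *Let $p/N\to y$, $b\le2$ and $b^2y\ge6400$. For every diagonal $\mathbf D$ with $\|\mathbf D-\mathbf I\|\xrightarrow{p}0$, the total variation distance between $\mathcal L_{\nu_+}(\bar{\mathbf z},\mathbf S)$ and $\mathcal L_{\nu_-}(\mathbf D\bar{\mathbf z},\mathbf{DSD})$ tends to 1.*

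## 4 Conclusions and discussions

The need for fourth moments in [1] is shared by every test built from the same summaries. For small $b$, the resulting detection threshold is exactly $\rho=b$.

We have not computed $c_0$. We also do not determine the threshold for large $b$, or the exact value of $\pi_b(\rho)$ for $\rho>b$. Theorem 2.2 makes no claim about skewed laws.

## Appendix A Proofs of the main results

We first list the published results that we use. Constants $c,C$ are absolute unless a subscript shows otherwise. Throughout, $\varepsilon$ is sufficiently small and $N$ is large.

**Lemma 1.**

(a) [7] For a locally Lipschitz real function $F$ of a standard normal vector, $\mathbb E|F-\mathbb EF|^q\le C_q\mathbb E|\nabla F|^q$ for $q\ge2$, and $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{C|\nabla F|^2}$.

(b) [8, 9] On $SO(n)$ with Haar measure and the Frobenius metric, $\operatorname{Var}F\le Cn^{-1}\mathbb E|\nabla F|^2$ and $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{C|\nabla F|^2/n}$.

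(c) [10] If $F$ is a Laplace eigenfunction on $SO(n)$ with eigenvalue $-\lambda<0$ and $\mathbb EF^2=1$, then $d_{TV}(\mathcal L(F),N(0,1))\le2\lambda^{-1}\mathbb E\big||\nabla F|^2-\lambda\big|$.

(d) [11] Let $k_{jl}=k_p(X_j,X_l)$ be a symmetric, centered, degenerate kernel of $p$ i.i.d. variables. If $\mathbb Ek_{12}^2\to s^2>0$, $\mathbb Ek_{12}^4=o(p)$ and $\mathbb Ek_{12}k_{23}k_{34}k_{41}\to0$, then $p^{-1}\sum_{j<l}k_{jl}\xrightarrow{D}N(0,s^2/2)$.

(e) [12] If $\nu$ is standardized and has a density and all moments, the law of $\sqrt N\log(R_1^2/N)$ is within $o(1/N)$ in total variation of a signed measure with Fourier transform
$$e^{-(2+\beta)t^2/2}\{1+N^{-1/2}\pi_1(it)+N^{-1}\pi_2(it)\}.$$
Here $\pi_1,\pi_2$ are real polynomials vanishing at 0.

**Lemma 2** ([4], Theorems 1 and 2). Let $A_t$ be the U-statistic that is unbiased for $\operatorname{tr}\Sigma_t^2$, and let $T=A_1+A_2-2\operatorname{tr}\mathbf S_1\mathbf S_2$. Under Assumptions A–C, $A_t/\operatorname{tr}\Sigma_t^2\xrightarrow{p}1$ and $(T-\sigma_n\rho_n)/s_n\xrightarrow{D}N(0,1)$, where
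$$s_n^2=\sum_t\frac{4(\operatorname{tr}\Sigma_t^2)^2}{N_t^2}+\frac{8(\operatorname{tr}\Sigma_1\Sigma_2)^2}{N_1N_2}+O(\rho_n/p).$$

We prove Theorem 2.2 by the standard second moment method for likelihood ratios averaged over a group. The group is $\mathbb G=\{U\in SO(N):U\mathbf 1=\mathbf 1\}\cong SO(n)$.

Put $M_q(U)=\sum_{i,k}|U_{ik}|^q$, so that $M_4\ge1$ and $M_6\ge1/N$. For Haar $U\in\mathbb G$ we have $\mathbb E|U_{ik}|^q\le C_qN^{-q/2}$. Since $|U_{ik}|\le1$, the gradients of $\sqrt{M_4}$ and $\sqrt{M_6}$ have norm at most 3. Lemma 1(b) therefore gives
$$\mathbb P(M_4>t)\le e^{-cNt}\quad(t\ge C),\qquad \mathbb Ee^{cNM_6}\le C.\tag{A1}$$

### A.1 Normal mixtures with complex variances

Given complex numbers with $|a_m|\le\eta^m$ for $m\ge1$, let $\vartheta\in[0,2\pi]$ have density
$$\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{m\ge1} a_m(4\eta)^{-m}e^{-im\vartheta}\Big)\ge\frac1{6\pi}.$$
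The *circle variable* $V=4\eta e^{i\vartheta}$ has moments $\mathbb EV^m=a_m$. By the quantile transform, it is a function of a standard normal variable with modulus and Lipschitz constant at most $C\eta$.

For $\nu\in\mathcal N(\varepsilon)$, let $V$ have moments $0,a_2,a_3,\dots$. Then $\mathbb Ee^{tz}=\mathbb Ee^{(1+V)t^2/2}$. Hence $\nu$ has density $f=\mathbb E\varphi_{1+V}$, where $\varphi_a(z)=(2\pi a)^{-1/2}e^{-z^2/(2a)}$. With $\kappa=(1-\lambda)/\lambda$, direct calculation gives
$$\varphi_{1+V}(z)e^{(1-\lambda)z^2/2}=\lambda^{-1/2}(1-\kappa V)^{-1/2}\varphi_{(1+V_\lambda)/\lambda}(z),\qquad V_\lambda=\frac{V}{\lambda(1-\kappa V)}.\tag{A2}$$

Take $\lambda=1-is$ with $s$ real, so that $|\kappa|^2=s^2/(1+s^2)\le\log(1+s^2)$. Put
$$\omega=\mathbb E(1-\kappa V)^{-1/2}=1+O(\varepsilon^2|\kappa|^2).$$
Let $W$ be the circle variable with moments $\omega^{-1}\mathbb E[(1-\kappa V)^{-1/2}V_\lambda^m]$, which are bounded by $(C\varepsilon)^m$. For $F$ analytic in the unit disc,
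$$\mathbb E[(1-\kappa V)^{-1/2}F(V_\lambda)]=\omega\,\mathbb EF(W),\qquad |\mathbb EW|\le C\varepsilon^2|\kappa|.\tag{A3}$$

By (A2), $\mathbb Ee^{isz^2/2}=\lambda^{-1/2}\omega$, which has modulus at most $(1+s^2)^{-1/5}$. Fourier inversion and the local central limit theorem give, for the density $q_N$ of $\sum_{i\le N}z_i^2$,
$$\sup q_N\le CN^{-1/2},\qquad q_N(N)\ge cN^{-1/2},\tag{A4}$$
uniformly on $\mathcal N(\varepsilon)$.

### A.2 A determinant estimate

**Lemma 3.** Let $\mathbf W=\operatorname{diag}(W_1,\dots,W_{2N})$, where the $W_i$ are functions of independent standard normal variables, with modulus and Lipschitz constant at most a small $\delta$. Suppose $|\mathbb EW_i|\le\delta^2\tau$ with $\tau\le1$. For orthogonal $U$, put
$$J=\begin{pmatrix}0&U'\\U&0\end{pmatrix},\qquad \mathcal D=\det(\mathbf I-\mathbf WJ)^{-1/2},$$
with the branch continued from $\mathbf W=0$. Then
$$\mathbb E|\mathcal D|^2\le e^{C(\delta^4M_4+N\delta^2\tau^2)},\qquad |\nabla_U\mathbb E\mathcal D|^2\le C\delta^8(M_6+N\tau^4)\,\mathbb E|\mathcal D|^2 .$$

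*Proof.* Let $G=(J-\mathbf W)^{-1}$. Then $G$ is symmetric, $\|G\|\le2$ and $G=J+J\mathbf WG$. The derivatives in $W_j$ are $\partial_jG_{ik}=G_{ij}G_{jk}$ and $\partial_j\log\mathcal D=G_{jj}/2$.

*Step 1: entries of $G$.* The ratio $G_{jk}/(1+W_jG_{jj})$ does not depend on $W_j$. Hence
$$\mathbb EW_jG_{jk}=\mathbb E\Theta_jG_{jk},\qquad \Theta_j=\mathbb EW_j+\frac{(W_j-\mathbb EW_j)W_jG_{jj}}{1+W_jG_{jj}}.\tag{A5}$$
Thus $\mathbb EG-J=J\,\mathbb E[\Theta G]$, where $\Theta$ is diagonal and $|\Theta_j|\le C\delta^2(\tau+|G_{jj}|)$.

Put $x_q=\mathbb E\sum_{i,k}|G_{ik}|^q$ and $u_q=\mathbb E\sum_i|G_{ii}|^q$. For $q\in\{2,4,6\}$, the entrywise $\ell^q$ norm is at most the Schatten $q$-norm. So
$$\sum_{i,k}|\mathbb EG_{ik}-J_{ik}|^q\le C\delta^{2q}(N\tau^q+u_q).$$
By Lemma 1(a),
$$\mathbb E|G_{ik}-\mathbb EG_{ik}|^q\le C\delta^q\,\mathbb E\Big(\sum_j|G_{ij}|^2|G_{jk}|^2\Big)^{q/2}.$$
The matrix $(|G_{ij}|^2)$ has row and column sums at most 4. By Jensen's inequality, the last bound summed over $i,k$ is at most $C\delta^qx_q$. Since $u_q\le x_q$ and $\delta$ is small,
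$$x_q\le C(M_q+N\tau^q).$$
Now sum only over $i=k$, using $J_{ii}=0$ and $(\sum_j|G_{ij}|^4)^2\le4\sum_j|G_{ij}|^6$. This gives
$$u_2\le C(\delta^2M_4+N\tau^2),\qquad u_4\le C(M_6+N\tau^4).$$

*Step 2: size of $\mathcal D$.* Apply (A5) and Step 1 to $t\mathbf W$, and integrate the derivative of $\log\mathcal D$ over $0\le t\le1$. We obtain $|\mathbb E\log\mathcal D|\le C(\delta^4M_4+N\delta^2\tau^2)$.

The function $H=(\sum_i|G_{ii}|^2)^{1/2}$ is $4\delta$-Lipschitz in the normal variables. Lemma 1(a) and Gaussian concentration give
$$\mathbb Ee^{2\operatorname{Re}(\log\mathcal D-\mathbb E\log\mathcal D)}\le\mathbb Ee^{C\delta^2H^2}\le e^{C\delta^2u_2+C\delta^4}.$$
As $M_4\ge1$, the first claim follows.

*Step 3: the gradient.* The derivative of $\mathcal D$ in the entry of $U$ that occupies positions $(i,k)$ and $(k,i)$ of $J$ is $W_iW_kG_{ik}\mathcal D$. Let a superscript 0 denote evaluation at $W_i=W_k=0$, and put
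$$\Delta=(1-W_iG^0_{ii})(1-W_kG^0_{kk})-W_iW_k(G^0_{ik})^2 .$$
The rank-two update formulas are
$$\mathcal D=\mathcal D^0\Delta^{-1/2},\qquad G_{ik}=\frac{G^0_{ik}}\Delta,\qquad G_{ii}=\frac{(1-W_kG^0_{kk})G^0_{ii}+W_k(G^0_{ik})^2}\Delta .$$
Moreover,
$$\Delta^{-3/2}=(1-W_iG^0_{ii})^{-3/2}(1-W_kG^0_{kk})^{-3/2}+O(\delta^2|G^0_{ik}|^2).$$
The average of $W_i(1-W_iG^0_{ii})^{-3/2}$ over $W_i$ is $O(\delta^2(\tau+|G^0_{ii}|))$. Average over $W_i,W_k$, and then use the update formulas to return from $G^0$ to $G$. This yields
$$|\mathbb EW_iW_kG_{ik}\mathcal D|\le C\delta^4\,\mathbb E\big[|\mathcal D||G_{ik}|(\tau^2+|G_{ii}|^2+|G_{kk}|^2+|G_{ik}|^2)\big].$$
By Cauchy–Schwarz, the sum of the squares is at most $C\delta^8(N\tau^4+u_4+x_6)\mathbb E|\mathcal D|^2$. Step 1 completes the proof. ∎

### A.3 Bounds for the overlap

Let $\sigma$ be the uniform law on $\{x\in\mathbb R^N:|x|^2=N\}$. Let $\ell$ be the $\sigma$-density of $\nu^{\otimes N}$ conditioned on this sphere, and define $\tilde\ell$ likewise from $\tilde\nu$. Their *overlap* is
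$$\psi(U)=\int\ell(x)\tilde\ell(Ux)\,d\sigma(x).$$

**Lemma 4.** For $\nu,\tilde\nu\in\mathcal N(\varepsilon)$,
$$\psi\le Ce^{C\varepsilon^4M_4},\qquad|\nabla\psi|\le C\varepsilon^4\sqrt{M_6}\,e^{C\varepsilon^4M_4}.$$

*Proof.* Let $A=\operatorname{diag}(V_i/(1+V_i))$, with independent copies $V_i$ of $V$, and put
$$L(x)=\prod_i\frac{f(x_i)}{\varphi_1(x_i)}=\mathbb E\Big[\prod_i(1+V_i)^{-1/2}e^{x'Ax/2}\Big].\tag{A6}$$
Then $\ell=L/\int L\,d\sigma$, and the denominator lies in $[c,C]$ by (A4).

For standard normal $x$, let $I(s)=\mathbb E[L(x)\tilde L(Ux)e^{is|x|^2/2}]$. Fourier inversion gives
$$\psi=c_N\int I(s)e^{-isN/2}\,ds,$$
where $c_N\le C\sqrt N$ does not depend on $U$.

The Gaussian integral in $I(s)$ produces $\lambda^{-N/2}\det(\mathbf I-B-\tilde B)^{-1/2}$, with $B=A/\lambda$ and $\tilde B=U'\tilde AU/\lambda$. Write $\mathbf I-B-\tilde B=(\mathbf I-B)(\mathbf I-\tilde B)-B\tilde B$. We have $(1+V_i)(1-B_{ii})=1-\kappa V_i$ and $B_{ii}/(1-B_{ii})=(V_i)_\lambda$. Applying (A3) in each variable gives
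$$I(s)=\lambda^{-N/2}(\omega\tilde\omega)^N\,\mathbb E\mathcal D,$$
where $\mathcal D$ is as in Lemma 3, with $\delta=C\varepsilon$ and $\tau=|\kappa|$. Finally,
$$|\lambda^{-N/2}(\omega\tilde\omega)^N|\,e^{CN\delta^2|\kappa|^2}\le(1+s^2)^{-N/6}.$$
Integrating the bounds of Lemma 3 in $s$, and using $M_6\ge1/N$, proves the lemma. ∎

### A.4 The limit of the overlap

**Lemma 5.** There is a function $\Xi$ on $\mathbb G$, with $\mathbb E\Xi=0$, $\mathbb E\Xi^2=1$ and $\Xi\xrightarrow{D}N(0,1)$, such that
$$\big\|N(\psi-1)-\beta\tilde\beta\,\Xi/\sqrt{24}\big\|_{L^2(\mathbb G)}\to0$$
uniformly over $\nu,\tilde\nu\in\mathcal N(\varepsilon)$.

*Proof.* Describe a point of the sphere by its coordinate mean $\bar x$ and by $\hat x=(x-\bar x\mathbf 1)/\sqrt{1-\bar x^2}$. Under $\sigma$ these are independent, and $\hat x$ is uniform on a sphere in $\mathbf 1^\perp$.

Expand $\ell=\sum_m\ell_m$ into spherical harmonics of degree $m$ in $\hat x$. These form a space of dimension $d_m\sim N^m/m!$. Correspondingly $\psi=\sum_m\psi_m$, where $\psi_m$ is a Laplace eigenfunction on $\mathbb G$ with eigenvalue $-m(m+n-2)/2$. Schur orthogonality gives the first bound below, and Lemma 4 with (A1) gives the second:
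$$\|\psi_m\|_2\le\frac{\|\ell_m\|_2\|\tilde\ell_m\|_2}{\sqrt{d_m}},\qquad\sum_{m>m_0}\|\psi_m\|_2^2\le\frac{C\,\mathbb E|\nabla\psi|^2}{m_0N}\le\frac C{m_0N^2}.\tag{A7}$$
It therefore suffices to treat each fixed $m$.

*Step 1: $m=0$.* We show that
$$\|\ell_0-1\|_{L^4(\sigma)}\le C/N.\tag{A8}$$
Let $\mathbf e$ be uniform on the unit sphere of $\mathbf 1^\perp$, and let $\xi=\mathbf 1/\sqrt N+i\mathbf e$. Then $\sum\xi_i^2=0$, $\sum|\xi_i|^2=2$ and $\mathbb E\sum|\xi_i|^4\le C/N$. By Laplace's integral formula, the orthonormal polynomials in $\bar x$ are the zonal harmonics
$$H_k(x)=\sqrt{D_k}\,N^{-k/2}\,\mathbb E_{\mathbf e}(\xi'x)^k,$$
where $D_k\le(N+k)^k/k!$ is the dimension of the degree-$k$ harmonics on $\mathbb R^N$.

The odd coefficients of $\ell$ vanish by symmetry. For even $k$ and $z\sim\nu^{\otimes N}$, (A2) and (A3) give
$$\mathbb E_z[(\xi'z)^ke^{is|z|^2/2}]=(\lambda^{-1/2}\omega)^N\lambda^{-k/2}(k-1)!!\ \mathbb E_W\Big(\sum_i\xi_i^2(W_i-\mathbb EW_i)\Big)^{k/2}.$$
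The last expectation is zero for $k=2$. The sum inside it is bounded by $C\varepsilon$, and its mean square over $\mathbf e$ and $W$ is at most $C\varepsilon^2/N$. Inverting in $s$ and using (A4) and $(k-1)!!\le\sqrt{k!}$, we get
$$|\langle\ell,H_k\rangle|\le(C\varepsilon)^{k/2}/N\qquad(1\le k\le N).$$

For even $k>N$, truncate the exponential series in (A6) below degree $k$. On the sphere the error is at most $e^{C\varepsilon N}(C\varepsilon N)^{k/2}/(k/2)!$, so the same bound holds with a larger $C$.

Gaussian hypercontractivity, applied to homogeneous harmonic polynomials, gives $\|H_k\|_4\le3^{k/2}$. Summing over $k$ proves (A8). In particular $\psi_0=1+O(N^{-2})$.

*Step 2: $m\ge1$, $m\ne4$.* Let $P_r=N^{-1/2}\sum_i\mathrm{He}_r(\hat x_i)$, where $\mathrm{He}_r$ is the monic Hermite polynomial. A permutation-invariant harmonic $Y$ of degree $m$ is a polynomial in $P_3,\dots,P_m$ of weighted degree at most $m$, where $P_r$ has weight $r$. In particular there are none of degree 1 or 2, and the number of linearly independent ones is at most $C_m$.

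Under $\sigma$, the $P_r$ with $r\ge3$ converge jointly to independent $N(0,r!)$ variables, by the delta method for a standardized normal sample. By compactness and Fatou's lemma, the coefficients of $Y$ are therefore bounded when $\|Y\|_2=1$.

Under $\ell\,d\sigma$, any $\lceil N/2\rceil$ coordinates have density at most $C$ relative to the product law, by (A4). Thus every empirical moment of $x$ is within $O(N^{-1/2})$ of the corresponding moment of $\nu$, in every $L^q$. The same holds for $\hat x$, because $|\hat x_i|\le\sqrt N$ and $\mathbb P(\bar x^2>1/2)$ decays faster than any power of $N$. Consequently, in every $L^q(\ell\,d\sigma)$,
$$P_3=O(1),\qquad P_4=\beta\sqrt N+O(1),\qquad P_r=O(\sqrt N).\tag{A9}$$

Since $\ell$ is permutation invariant,
$$\ell_m=\sum_Y\ell_0(\bar x)\,\mathbb E_\ell[Y\mid\bar x]\,Y(\hat x),$$
where $Y$ runs over an orthonormal basis of invariant harmonics of degree $m$. For any $F$, Jensen's inequality, Cauchy–Schwarz and (A8) give
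$$\big\|\ell_0\,\mathbb E_\ell[F\mid\bar x]\big\|_2^2\le\mathbb E_\ell[F^2\ell_0]\le C(\mathbb E_\ell F^4)^{1/2}.\tag{A10}$$
Hence $\|\ell_m\|_2^2\le C_mN^{\lfloor m/4\rfloor}$. So $\psi_1=\psi_2=0$, and (A7) gives $\|\psi_m\|_2=o(1/N)$ for $m=3$ and $m\ge5$.

*Step 3: $m=4$.* The polynomial $g_4$ is the zonal harmonic of degree 4 in dimension $n$. Summing it over the $N$ projected coordinate directions shows that $P_4-\mathbb E_\sigma P_4$ is a harmonic of degree 4. It spans the invariant ones. Its normalized version is
$$Y_*=(1+o(1))\,(P_4-o(1))/\sqrt{24}.$$
By (A8)–(A10), the coefficient of $Y_*$ in $\ell_4$ is $\beta\sqrt{N/24}+o(\sqrt N)$ in $L^2$. Therefore
$$\psi_4=\Big(\frac{\beta\tilde\beta}{24}+o(1)\Big)\frac{N}{\sqrt{d_4}}\,\Xi,\qquad\Xi(U)=\sqrt{d_4}\,\langle Y_*,Y_*\circ U\rangle .$$
Schur orthogonality gives $\mathbb E\Xi=0$ and $\mathbb E\Xi^2=1$. This proves the $L^2$ approximation.

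*Step 4: normality.* By the reproducing property of $g_4$,
$$\Xi=\gamma_N\Big\{\sum_{i,k}(U_{ik}-1/N)^4-e_N\Big\},$$
where $e_N=O(1)$ is the mean of the sum. Evaluating at $U=\mathbf I$ gives $\gamma_N=O(N)$.

Let $E_{ik}=(U_{ik}-1/N)^3$, and let $\Pi$ be the orthogonal projection on the Lie algebra of $\mathbb G$. Then $|\nabla\Xi|=4\gamma_N\|\Pi(U'E)\|_F$. The gradient of this function is at most
$$CN\big(\|E\|_F+\max_{i,k}|U_{ik}-1/N|^2\big),$$
which has mean square $O(N)$. By Lemma 1(b), $\operatorname{Var}|\nabla\Xi|=O(1)$. Since $\mathbb E|\nabla\Xi|^2=2(n+2)$, Lemma 1(c) gives $\Xi\xrightarrow{D}N(0,1)$. ∎

### A.5 Proof of Theorem 2.2

*Step 1: $\mathbb E\psi^{2p}$ is bounded.* Let $\chi$ be a Lipschitz cutoff that equals 1 on $[0,1]$ and 0 beyond 2. Put $F=(\psi-1)\chi(\varepsilon^4M_4)$. By Lemma 4 and $|\nabla M_4|\le4\sqrt{M_6}$,
$$|\nabla F|\le C\varepsilon^4\sqrt{M_6}\quad\text{on all of }\mathbb G.$$
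Lemmas 4 and 5 and (A1) give $\mathbb EF=o(1/N)$. If $\varepsilon^4M_4\le1$, then $\psi\le e^F$. Otherwise $\psi\le e^{C\varepsilon^4M_4}$. By Lemma 1(b),
$$\mathbb E\psi^{2p}\le2\,\mathbb Ee^{Cy^2\varepsilon^8NM_6}+\mathbb E\big[e^{Cy\varepsilon^4NM_4};\,M_4>\varepsilon^{-4}\big].$$
This is bounded, by (A1), when $c_0$ is small.

*Step 2: conditioning on the radii.* Call $\mathbf r$ *typical* if $|r_j^2/N-1|\le N^{-1/3}$ for all $j$. The vector $\mathbf R$ is typical with probability tending to 1.

Multiplying $f$ by $e^{(1-\lambda)z^2/2}$ does not change the law of a column given its norm. Choose a real $\lambda=1+o(1)$ so that the tilted law has variance $r_j^2/N$, and rescale it to variance 1. By (A2), the resulting density is $\mathbb E[w\varphi_{1+V^*}]$, where $w=1+o(1)$ and $V^*=V+o(1)$ uniformly. Its coefficients are $a_m=\mathbb E[w(V^*)^m]$, so it lies in $\mathcal N(8\varepsilon)$ and has excess kurtosis $\beta+o(1)$.

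Thus, given $R_j=r_j$, the column $X_j$ has a density $\ell^{r_j}$ of the kind studied above. We decrease $c_0$ to allow for the factor 8.

Put $\Lambda_{\mathbf r}=\mathbb E_U\prod_j\ell^{r_j}(UX_j)$. As $\mathbf C$ is $\mathbb G$-invariant, $\Lambda_{\mathbf r}\,d\sigma^{\otimes p}$ induces the conditional law of $\mathbf C$ given $\mathbf R=\mathbf r$. For typical $\mathbf r,\tilde{\mathbf r}$,
$$\langle\Lambda_{\mathbf r},\Lambda_{\tilde{\mathbf r}}\rangle=\mathbb E_U\prod_j\psi^{(j)}(U),$$
where $\psi^{(j)}$ is the overlap of $\ell^{r_j}$ and $\ell^{\tilde r_j}$.

By Lemma 5, $\sum_j(\psi^{(j)}-1)^2\xrightarrow{p}0$, and the product equals $\exp\{y\beta^2\Xi/\sqrt{24}+o_P(1)\}$. It is bounded in $L^2$, by Step 1 and Hölder's inequality. Hence, uniformly over typical radii,
$$\langle\Lambda_{\mathbf r},\Lambda_{\tilde{\mathbf r}}\rangle\to e^{h^2},\qquad\|\Lambda_{\mathbf r}-\Lambda_{\tilde{\mathbf r}}\|_2\to0.\tag{A11}$$
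This proves the asymptotic independence of $\mathbf R$ and $\mathbf C$.

*Step 3: the law of $K$.* Let $k_{jl}=n^2g_4(r_{jl})$. The addition theorem for spherical harmonics and permutation invariance give
$$\mathbb E[k_{12}\mid Z_1]=\frac{n^2g_4(1)}{d_4}\,Y_*(\hat X_1)\,\mathbb EY_*(\hat X_2).$$
The estimates (A9) also hold without conditioning. So this conditional expectation has mean $(\beta^2+o(1))/N$ and variance $O(N^{-3})$. It follows that $\mathbb EK\to h$ and that the linear Hoeffding component of $K$ is negligible.

For four fixed columns, the variables $\sqrt n\,r_{jl}$ converge with all moments to independent standard normals. The $k_{jl}$ converge in the same sense to $\mathrm{He}_4$ of these normals. Lemma 1(d) therefore applies to the degenerate component, with $s^2=24$. Thus $K\xrightarrow{D}N(h,1)$ under $\nu$, and $K\xrightarrow{D}N(0,1)$ under $Q$.

*Step 4: the likelihood ratio.* Let $F$ be bounded and continuous, and let $g\sim N(0,1)$. Expanding the square and using (A11) and Step 3 gives
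$$\|\Lambda_{\mathbf r}-F(K)\|_2^2\to\mathbb E\big(e^{hg-h^2/2}-F(g)\big)^2 .$$
Average over $\mathbf r$ and take conditional expectations given $\mathbf C$. We obtain
$$\limsup\|\Lambda-F(K)\|_{L^1(Q)}\le\|e^{hg-h^2/2}-F(g)\|_2.\tag{A12}$$
Taking $F(x)=\min(e^{hx-h^2/2},M)$ and letting $M\to\infty$ completes the proof. ∎

### A.6 Proof of Theorem 2.3

By (A12), the distance between the two laws of $\mathbf C$ tends to that between $N(h,1)$ and $N(\tilde h,1)$. This is $2\Phi(|h-\tilde h|/2)-1$, the stated limit. Rescaling the columns leaves $\mathbf C$ unchanged. By asymptotic independence, it remains to match the laws of the radii.

Divide the expansion of Lemma 1(e) for $\nu$ by that for $\tilde\nu$, as formal series in $N^{-1/2}$, and keep the terms through order $N^{-1}$. The result is the Fourier transform of
$$\varphi_{\beta-\tilde\beta}(x)\{1+N^{-1/2}\varpi_1(x)+N^{-1}\varpi_2(x)\},$$
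with real polynomials $\varpi_1,\varpi_2$. This function has integral 1 and is positive for $|x|\le\log N$. Its absolute integral outside that interval is smaller than any power of $1/N$.

Let $\zeta_j$ have as density the normalized restriction of this function to the interval. The laws of $\sqrt N\log(R_j^2/N)$ and $\sqrt N\log(\tilde R_j^2/N)+\zeta_j$ are then $o(1/N)$ apart in total variation. Summing over the $p$ independent columns proves the theorem. ∎

### A.7 Proof of Theorem 2.1

(i) Take Models I and II with $\Sigma=\mathbf I$. Both satisfy Assumptions A–C. Their summaries merge in total variation, so a valid summary test has power at most $\alpha+o(1)$ on average over $(\mathbf D_1,\mathbf D_2)$.

By (3) and $\sigma_n\to2(y_1+y_2)$, there is a sequence $\eta_n\to0$ with $\mathbb P(|\rho_n-b|\le\eta_n)\to1$. Some realization in this event has power at most $\alpha+o(1)$. This gives a deterministic sequence of alternatives with $\rho_n\to b$. Hence $\pi_b(\rho)\le\alpha$ for $\rho\le b$, and the constant test gives equality.

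(ii) We use a conservative version of Schott's test. Put $B_t=\operatorname{tr}\mathbf S_t^2-(\operatorname{tr}\mathbf S_t)^2/(N_t-1)$ and
$$T^*=\sum_t\Big(1-\frac1{N_t}\Big)B_t-2\operatorname{tr}\mathbf S_1\mathbf S_2,\qquad\hat\sigma=2\sum_t\frac{B_t}{N_t}.$$
Reject when $T^*>(z_\alpha+b/2)\hat\sigma$.

Drop the index $t$. The closed form of the U-statistic [13] can be written as
$$A=\frac{(N-1)^2}{N(N-3)}B-\frac{N\,\hat v}{(N-2)(N-3)},$$
where $\hat v$ is the empirical variance, with divisor $N$, of the numbers $|\mathbf x_i-\bar{\mathbf x}|^2$.

We may take $\boldsymbol\mu=0$. Then $N^{-1}\sum_i(\mathbf x_i'\bar{\mathbf x})^2=O_P(1)$, and $(|\mathbf x_i|^2-\operatorname{tr}\Sigma)/\sqrt p$ has bounded fourth moment. Hence
$$\hat v=2\operatorname{tr}\Sigma^2+\beta\sum_j\Sigma_{jj}^2+o_P(p).$$
With Lemma 2, this gives $B/\operatorname{tr}\Sigma^2\xrightarrow{p}1$, $\hat\sigma/\sigma_n\xrightarrow{p}1$, and
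$$T^*=T+\sum_t\frac{\beta_t}{N_t}\sum_j(\Sigma_t)_{jj}^2+o_P(1).$$
The middle term has modulus at most $b\sigma_n/2$, and $\sigma_n$ is bounded away from 0 and $\infty$.

If $\rho_n$ is bounded, then $s_n/\sigma_n\to1$. Lemma 2 then shows that the test is valid and has power at least $\Phi(\rho_n-b-z_\alpha)+o(1)$. If $\rho_n\to\infty$, then $s_n=o(\rho_n)$ and the power tends to 1. Passing to subsequences completes the proof. ∎

### A.8 Proof of Proposition 3.1

We use a projection pursuit statistic, as in independent component analysis (see [14]):
$$T_0=\max_{a\in\mathbb R^N,\ |a|=1}\ \frac1p\sum_j\cos(a'Z_j).$$
It depends only on $\mathbf Z'\mathbf Z=n\mathbf S+N\bar{\mathbf z}\bar{\mathbf z}'$.

Under $\nu_+$, taking $a$ to be a coordinate vector gives $T_0\ge e^{-1/2}(1+b/24)+o_P(1)$.

Under $\nu_-$,
$$\mathbb E\cos(a'Z_j)=e^{-(1-v)/2}\prod_i\cos(\sqrt v\,a_i)\le e^{-1/2}.$$
Symmetrization and the contraction principle bound the expected largest upward deviation by $2\sqrt{N/p}$. The bounded differences inequality then gives $T_0\le e^{-1/2}+2/\sqrt y+o_P(1)$.

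Rescaling by $\mathbf D$ changes $T_0$ by at most $\|\mathbf D-\mathbf I\|\,\|\mathbf Z\|/\sqrt p=o_P(1)$. Since $b\sqrt y\ge80>48e^{1/2}$, the two bounds are separated. ∎
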